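\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Stability Proof for Mean-Rate ACI Under Bounded Stochastic Switchover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that loses time whenever it changes queues must not change too often. Mohammadalizadeh and Karl proposed the Adaptive Channel and switch-aware Index (ACI) for this setting and argued that it stabilizes the interior of a scaled capacity region $\zeta\C$. We give a short proof for the mean-rate score and the mean-rate region $\C$. We assume bounded switching delays, uniformly ergodic links, arrivals with fixed conditional means and bounded second moments, and a switching modulator that does not favor moving over staying. The proof rests on one observation: under a large backlog, ACI moves only to heavier queues, so it cannot return to a queue within a given window. This yields the whole interior of $\C$, with no factor $\zeta$. Examples show that the claim fails in general for the opportunistic capacity region, for current-rate scores, and for unrestricted modulators.
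\end{abstract}

\section{Introduction}
\label{sec:intro}

Many communication systems share one transmitter among $N$ queues whose links fade and take time to set up. An example is an airborne optical relay that steers one beam among several drones. For such systems, Mohammadalizadeh and Karl \cite{MK} introduced the ACI scheduler. It ranks queues by the product of backlog, goodput amortized over the switching delay, and a modulator with values in $[f_{\min},f_{\max}]$. Their main theorem says that ACI stabilizes the interior of $\zeta\C$, where $\C$ is the capacity region without switching and $\zeta=f_{\min}/f_{\max}$.

Their argument \cite[(28)--(54)]{MK} expands the drift of $\sum_iQ_i^2$ over a frame, estimates two remainder terms, and compares ACI with a stationary policy. We follow a single number, the total \emph{workload}. Serving any long queue removes work at mean rate one, so it does not matter which long queue ACI picks. We need only count the switches.

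Three points in the statement of \cite{MK} have to be fixed before it can be proved. We take $\C$ from its feasibility conditions \cite[(6)--(7)]{MK}. We use the mean-rate scores of its analysis \cite[(55)--(56)]{MK}, rather than the current-rate forecast suggested there for implementation. We also require that the modulator never rate moving above staying, which holds for the parameters simulated there. Without any one of these conventions the statement is false in general.

With these conventions, and under the moment, ergodicity and bounded-delay assumptions of Section~\ref{sec:model}, we (i) show that a heavily backlogged system switches at most $N-1$ times in a window, and (ii) deduce stability throughout the interior of $\C$, which contains that of $\zeta\C$. Section~\ref{sec:proof} holds this entire proof. The later sections (iii) treat other service forecasts and (iv) give the counterexamples.

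\section{Related Work}
\label{sec:rw}

Max-Weight scheduling and its quadratic drift analysis are due to Tassiulas and Ephremides \cite{TE92,TE93}. \c{C}elik, Le, and Modiano \cite{CLM} added switchover delay and showed that, for memoryless ON/OFF links, the stability region shrinks to the mean-rate region used here. One line of work controls setup losses by making service runs long when backlogs are large. It includes the clear-a-fraction policies of Perkins and Kumar \cite{PK}, from whom we take the use of total workload, and the fluid framework of Dai and Jennings \cite{DJ}. A second line adds hysteresis to Max-Weight \cite{CAB,CBWM,WJ}. The closest argument to ours is that of Wang and Javidi \cite{WJ}, who show both that reconfigurations become rare under large backlogs and that the schedule stays within a sublinear gap of the maximum weight. We borrow the first idea. The second is unavailable, because the hysteresis of ACI is linear in the backlog, and the workload makes it unnecessary. Squaring the workload to bound its mean is a classical device \cite{Kingman}, as is taking the drift over several slots \cite{Neely}. What we add is the switch count that lets these tools handle ACI. Textbook frame analysis \cite{Neely} also shortens the algebra of \cite{MK}, but it gives only a conditional statement (Section~\ref{sec:variations}).

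\section{System Model}
\label{sec:model}

\subsection{Queueing Formulation}

Time is slotted, and the server attends at most one of $N$ queues per slot. Link $i$ can carry $\mu_i(t)$ in slot $t$, net of outages and processing overhead. We measure data in units of the throughput cap, so $0\le\mu_i(t)\le1$. The departures are $D_i(t)=\min\{Q_i(t),\mu_i(t)\}$ if queue $i$ is served and zero otherwise, and
\[
Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t),\qquad Q_i(0)=0 .
\]
Let $\F_t$ be the history before slot $t$. Arrivals come at the end of a slot and satisfy the following condition, as Poisson arrivals do.

\smallskip\noindent\textbf{(A1)} Given everything that precedes it, $A_i(t)\ge0$ has mean $\lambda_i$ and a second moment bounded by a constant.

\smallskip
The system is \emph{stable} (in the strong sense) if
\[
\limsup_{m\to\infty}\frac1m\sum_{t<m}\sum_i\E[Q_i(t)]<\infty .
\]

\subsection{Channel Characteristics}

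The ergodicity assumption is not spelled out in \cite{MK}. We ask that time averages converge uniformly over the past.

\smallskip\noindent\textbf{(A2)} There are mean rates $r_i\in(0,1]$ and constants $\varepsilon_n\to0$ such that, for all $i$, $t$ and $n$,
\[
\E\bigg[\,\Big|\sum_{s=t}^{t+n-1}\Big(1-\frac{\mu_i(s)}{r_i}\Big)\Big|\;\bigg|\;\F_t\bigg]\le n\varepsilon_n .
\]
This covers i.i.d.\ block fading and links driven by an exogenous irreducible finite Markov chain, periodic or not. The links may depend on one another.

In \cite[(6)--(7)]{MK}, feasibility of $\Lambda=(\lambda_1,\dots,\lambda_N)$ requires time shares $\varphi_i$ with $\lambda_i<\varphi_ir_i$. With no time lost to switching, the closure of the feasible set is
\[
\C=\{\Lambda\ge0:\rho\le1\},\qquad \rho=\sum_i\frac{\lambda_i}{r_i}.
\]

\subsection{Switching Time Model}

A move from $i$ to $j\ne i$ begun at time $t$ blocks service for $\tau_{ij}(t)\in\{1,\dots,\tau_{\max}\}$ slots, and $\tau_{ii}(t)=0$. The bound $\tau_{\max}$ is also assumed in \cite{MK}, where it enters $\zeta$. The delays may depend in any way on the pair, the links and the past.

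\section{Scheduling Analysis}
\label{sec:analysis}

\subsection{The ACI Scheduling Rule}

Call $w_j(t)=r_jQ_j(t)$ the \emph{weight} of queue $j$. At a decision time $t$, a server at queue $i$ selects a queue $j$ that maximizes
\begin{equation}
w_j(t)\,\frac{L}{L+\tau_{ij}(t)}\,f_{ij}(t),\qquad
f_{ij}(t)=\frac{1+\gamma\chi_{ij}(t)}{1+\beta\tau_{ij}(t)} .
\label{eq:score}
\end{equation}
Here $L\ge1$ is the planned dwell, $\beta,\gamma\ge0$ are parameters, and $\chi_{ij}(t)\in[0,1]$ is the transition affinity. Thus $f_{\max}=1+\gamma$, $f_{\min}=1/(1+\beta\tau_{\max})$, and $\zeta=f_{\min}/f_{\max}\le1$.

The server completes the move, serves $j$ for up to $L$ slots, and decides again. The time between decisions is a \emph{frame}. We allow any tie-breaking and any early-halt rule under which a frame lasts at least one slot. This includes optimizing the dwell over $\{1,\dots,L\}$, since the score is nondecreasing in the dwell. Our last assumption concerns the modulator.

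\smallskip\noindent\textbf{(A3)} $f_{ij}(t)\le f_{ii}(t)$ for all $i$, $j$ and $t$.

\smallskip\noindent
This holds if every queue has its largest affinity with itself. It also holds for arbitrary affinities if $\gamma\le\beta$, as in the simulations of \cite{MK}.

\subsection{Throughput Guarantee of the ACI Scheduler}
\label{sec:proof}

\begin{theorem}
\label{thm:main}
Under (A1)--(A3), the rule \eqref{eq:score} is stable whenever $\rho<1$. In particular, it stabilizes every $\Lambda$ in the interior of $\zeta\C$.
\end{theorem}

Define the workload $W(t)=\sum_iQ_i(t)/r_i$, and fix a window of $T$ slots $t,\dots,t+T-1$. Let $U$ and $S$ be the work that arrives and departs in it, that is, the totals of $A_i(s)/r_i$ and of $D_i(s)/r_i$ over all queues and slots. Put $Z=U+T/r_{\min}$, where $r_{\min}=\min_ir_i$. Then $Z\ge T$, and up to time $t+T$ neither $W$ nor any weight differs from its value at $t$ by more than $Z$. We measure the loss from fading by
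\[
Y=\sum_i\max_J\sum_{s\in J}\Big(1-\frac{\mu_i(s)}{r_i}\Big)\ \ge0,
\]
where $J$ ranges over the subintervals of the window, including the empty one.

\subsubsection{Bounded Switching Lemma}
Under a large backlog, the time lost to switching does not grow with $T$.

\begin{lemma}
\label{lem:switch}
There is a constant $K$, independent of $t$ and $T$, such that $W(t)>KZ$ implies $S\ge T-L-N\tau_{\max}-Y$.
\end{lemma}

\begin{IEEEproof}
The factors that multiply the weights in \eqref{eq:score} lie between two positive constants, and the largest weight is at least $r_{\min}^2W/N$. Hence a selected queue has weight at least $cW$, for a constant $c>0$. Take $K=1+2(L+1)/c$. If $W(t)>KZ$, a queue $j$ selected at a time $s$ in the window satisfies
\begin{equation}
w_j(s)\ge c\,(W(t)-Z)>2(L+1)Z .
\label{eq:heavy}
\end{equation}
In particular $Q_j(s)>T$, so this queue uses all the service it is offered in the rest of the window.

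Suppose that this selection is a switch from $i$. Moving scored at least as much as staying, so (A3) and $\tau_{ij}(s)\ge1$ give $w_i(s)\le\frac{L}{L+1}w_j(s)$. By \eqref{eq:heavy}, $w_j(s)-w_i(s)>2Z$, and therefore $w_j(t)>w_i(t)$. Every switch thus goes strictly upward in the order of the weights \emph{at time $t$}. So the server never returns to a queue, and it switches at most $N-1$ times.

Discard the frame already in progress at $t$, which takes at most $L+\tau_{\max}$ slots, and the switches, which take at most $(N-1)\tau_{\max}$. The remaining slots form at most one interval per queue, and a slot $s$ in the interval of queue $j$ removes work $\mu_j(s)/r_j$. Their total is at least their number minus $Y$.
\end{IEEEproof}

\subsubsection{Negative Drift}
We now prove Theorem~\ref{thm:main}. Cut the window into blocks of $n$ slots and a shorter remainder. Any interval consists of whole blocks and at most $2n$ other slots, so (A2) gives $\E[Y\mid\F_t]\le N(T\varepsilon_n+2n)$. Since $\rho<1$, we can fix first $n$ and then $T$ so that, for all $t$,
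\begin{equation}
L+N\tau_{\max}+\E[Y\mid\F_t]\le(1-\rho)T-1 .
\label{eq:T}
\end{equation}
On every sample path,
\begin{equation}
W(t)\,S\ge W(t)\,(T-L-N\tau_{\max}-Y)-KZ^2 .
\label{eq:WS}
\end{equation}
This follows from Lemma~\ref{lem:switch} if $W(t)>KZ$. Otherwise the right side is at most $KZT-KZ^2\le0$.

Now square $W(t+T)=W(t)+U-S$. Using $|U-S|\le Z$, $\E[U\mid\F_t]=\rho T$, \eqref{eq:T} and \eqref{eq:WS}, we obtain
\begin{equation}
\E[W(t+T)^2]-\E[W(t)^2]\le B-2\,\E[W(t)],
\label{eq:drift}
\end{equation}
where $B=(2K+1)\sup_t\E[Z^2]$. All these moments are finite by (A1). Summed over $t<m$, the left side telescopes to at least $-\sum_{t<T}\E[W(t)^2]$, which does not depend on $m$. Hence $\limsup_m\frac1m\sum_{t<m}\E[W(t)]\le B/2$. As $\sum_iQ_i\le W$, the theorem follows.\hfill$\blacksquare$

\subsection{ACI Forecast Variations}
\label{sec:variations}

In \cite[(50)]{MK} the score is also written as $f_{ij}G_j$, with
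\[
G_j=Q_j\,\frac{\E[\text{data served in the frame if $j$ is selected}]}{\E[\text{length of that frame}]} .
\]
Consider i.i.d.\ fading and full frames, with expectations that do not use the current link state. This score then differs from \eqref{eq:score} in two ways, and neither affects the proof. First, the delay is replaced by its expectation, but we used only that it lies in $[1,\tau_{\max}]$. Second, a queue with $Q_j<L$ may score less, because it can drain. In Lemma~\ref{lem:switch} the heaviest queue holds more than $L$, so \eqref{eq:heavy} is unchanged. If the queue being left holds less than $L$, then $w_i(s)<L\le\frac{L}{L+1}w_j(s)$ by \eqref{eq:heavy}.

For general conditional forecasts we prove only a conditional statement. It is what the calculation in \cite{MK} supports, and the standard frame argument \cite{Neely} gives it directly.

\begin{proposition}
\label{prop:cond}
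Assume (A1), and let the scheduler maximize $f_{ij}G_j$, with expectations conditioned on its information at the decision. Suppose that a fixed vector $\nu$ satisfies
\begin{equation}
\max_jG_j\ge Q\cdot\nu\quad\text{at every decision.}
\label{eq:compare}
\end{equation}
If $\alpha=\min_i(\zeta\nu_i-\lambda_i)>0$, the system is stable.
\end{proposition}

\begin{IEEEproof}
The selected queue has $G^*\ge\zeta\max_jG_j\ge\zeta\,Q\cdot\nu$. Let the frame have length $F\in[1,L+\tau_{\max}]$ and change the backlog by $X$. Whether a slot belongs to the frame is settled before its arrivals. So, conditionally on the scheduler's information,
\begin{align*}
\E\|Q+X\|^2-\|Q\|^2&=\E\|X\|^2+2\,\E[F]\,(Q\cdot\Lambda-G^*)\\
&\le B'-2\alpha\textstyle\sum_iQ_i
\end{align*}
for a constant $B'$. The expected total backlogs at the first $m$ decisions therefore sum to at most $mB'/(2\alpha)$. These frames cover the first $m$ slots, and each has bounded length and bounded mean arrivals.
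\end{IEEEproof}

The step \cite[(53)]{MK} uses \eqref{eq:compare} for every $\nu\in\C$, and this can fail. Take two links of constant rate one, unit delays, $L=1$, $\beta=\gamma=0$ and $\Lambda=(0.1,0.8)$, an interior point of $\zeta\C=\C$. With the server at queue~1 and $Q=(2q,3q)$, the scores are $2q$ and $1.5q$, so ACI stays. The drift of $\frac12\|Q\|^2$ is then $0.6q+O(1)$, which is positive for all large $q$. Shortening that calculation therefore cannot yield even the $\zeta\C$ part of Theorem~\ref{thm:main}.

\section{Evaluation of the Assumptions}
\label{sec:eval}

We examine the three conventions of Section~\ref{sec:intro} in turn. The proof above does not depend on this section.

\emph{The region.} A server that switches for free can pick a link after seeing its state, which gives a larger, opportunistic region $\C'$ \cite{TE93}. Its points satisfy $\lambda_i\le r_i$, so $\C'\subseteq N\C$. Theorem~\ref{thm:main} thus covers the interior of $\zeta\C'$ whenever $\zeta\le1/N$. For the values $N=6$ and $\beta=\gamma=1$ of \cite{MK}, this holds once $\tau_{\max}\ge2$.

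Suppose now that the link states are i.i.d.\ and independent of the past. Then no causal policy stabilizes a load $\rho>1$, as observed for ON/OFF links in \cite{CLM}. Indeed, the only queue that can be served in slot $t$ is determined by $\F_t$, so each slot removes expected work at most one, and $\E[W(t)]\ge(\rho-1)t$. For such links, Theorem~\ref{thm:main} therefore gives the interior of $\zeta\C'$ \emph{whenever any policy does}. Sometimes none does. Take six independent links that are ON with probability $0.1$, unit delays and $\beta=\gamma=1$, so that $\zeta=1/4$. Equal arrival rates with sum $0.11<(1-0.9^6)/4$ are interior to $\zeta\C'$, yet $\rho=1.1$.

\emph{The forecast.} Replace $r_j$ in the weight by the current rate $\mu_j(t)$, as in \cite[(25)]{MK}. Fix any $\beta$, $\gamma$, $L$ and constant delays, and put $H=L+\tau_{\max}$. Let $\mu_1(t)$ be i.i.d.\ Bernoulli with mean $p$, and let $\mu_2\equiv1$. Take $\Lambda=(\zeta p/3,\zeta/3)$, which is interior to $\zeta\C$. Let queue~2 receive Poisson packets so small that $\Pr[A_2(t)=0]\le p$.

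A decision at time $s\ge1$ can select queue~1 only if $\mu_1(s)=1$ or $A_2(s-1)=0$, which has probability at most $2p$. A departure from queue~1 in a slot $t>H$ needs such an event in one of the preceding $H$ slots and, independently, $\mu_1(t)=1$. Hence $\E[D_1(t)]\le2Hp^2$. This is less than $\lambda_1$ when $p<\zeta/(6H)$, so the system is unstable.

\emph{The modulator.} Take two links of constant rate one and full frames, with $L=1$, $\beta=0$, $\gamma=9$, $\tau_{12}=1$ and $\tau_{21}=22$. Violate (A3) by setting $\chi_{ii}=0$ and $\chi_{12}=\chi_{21}=1$. In the cone $1/5<Q_2/Q_1<10/23$, ACI switches at every decision and serves each queue once in $25$ slots. Poisson arrivals with $\Lambda=(0.049,0.043)$ have $\rho<\zeta=0.1$.

Under perpetual alternation the backlog has mean velocity $(0.009,0.003)$, which points strictly into the cone. By the strong law of large numbers, a backlog started at $(3q,q)$ with $q$ large has positive probability of staying in the cone and growing linearly. The arrivals of the first frame produce such a state with positive probability, so the system is unstable.

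\section{Summary}

Under a large backlog, mean-rate ACI serves only long queues and moves only to heavier ones. It therefore loses a bounded amount of time to switching per window, and one drift inequality for the workload gives stability. With bounded delays and (A1)--(A3), this proves the $\zeta\C$ guarantee of \cite{MK} for the mean-rate region $\C$ and extends it to every load $\rho<1$.

\end{document}
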